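# Size-Free Generalisation of In-context Learning: Sharp Bounds for Gradient-Trained Transformers on Non-I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the generalisation error of multi-head, multi-layer Transformers trained by mini-batch gradient descent on arbitrarily dependent data. Wang et al. (2026) bound this error by a discrepancy, a confidence term and a stability coefficient. Their coefficient grows with the batch size and the number of iterations, and it depends on the width $D$ and the prompt length. For smooth activations we replace it by $O(\|\mathbf q\|_2\sqrt{\min\{\tau,D\}})$, where $\mathbf q$ is the vector of sample weights and $\tau$ is the sum of the step sizes. The constant is independent of width, prompt length, output length and batch size, and there is no logarithmic factor. For ReLU the bound holds with an extra factor $\sqrt D$. A lower bound, valid for every batch size, shows that the smooth rate is optimal and that the stability form of the bound fails under general dependence. The main tool is an identity that writes a smooth coordinatewise activation as an average of random coordinate projections with scalar gates.

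## 1 Introduction

In-context learning (ICL) lets a trained Transformer solve a task from demonstrations in its prompt. Training prompts are seldom independent, and they seldom follow the test distribution. For this setting, the main result of Wang et al. (2026, Theorem 4) states that, with probability at least $1-\delta$,

$$\mathcal L\le\hat{\mathcal L}+\mathrm{disc}(\mathbf q)+\|\mathbf q\|_1\beta+2M_\ell\|\mathbf q\|_2\sqrt{2\log(4/\delta)}.\tag{1}$$

Here $\beta$ is the uniform stability of mini-batch gradient descent (GD) and $M_\ell$ bounds the loss.

With $N$ samples, batch size $|B|$, $Q$ iterations and a $\gamma$-smooth loss, their estimate of $\beta$ is at best of order $|B|Q^{\gamma/(1+\gamma)}/N$. Its constants depend on the width and the prompt length. The rate $N^{-1/2}$ therefore needs small batches and short training, and full-batch training receives no vanishing bound. We remove these restrictions.

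**Generalisation Bound.** Theorem 2 replaces $\|\mathbf q\|_1\beta$ by $\Gamma\|\mathbf q\|_2\sqrt{\min\{\tau,D\}}$ for smooth activations such as GELU, SiLU and tanh. The constant $\Gamma$ depends only on the depth, the number of heads and the norm bounds. With step sizes $1/k$ and uniform weights the rate is $\sqrt{\log Q/N}$, at every width, prompt length and batch size. The theorem also covers ReLU, at the price of a factor $\sqrt D$.

**Unbiased Estimation.** Theorem 1 shows that the loss of a deep smooth Transformer has an unbiased estimator of bounded variance. The estimator reads a random message whose information content is at most a constant times the squared Frobenius distance from initialisation.

**Optimality.** Theorem 3 matches the smooth rate up to a constant factor. It also shows that (1) cannot hold for all dependent data, so the term $\|\mathbf q\|_1\beta$ has to be replaced.

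Table 1: Guarantees when the initial weights are bounded only in operator norm.

| | Multi-layer attention | Dependent data | Width-free | Length-free | Any batch size |
|---|---|---|---|---|---|
| Edelman et al. (2022) | ✓ | ✗ | ✗ | ✗ | ✓ |
| Magen & Shamir (2023) | ✗ | ✗ | ✓ | n/a | ✓ |
| Trauger & Tewari (2024) | ✓ | ✗ | ✗ | ✓ | ✓ |
| Sakai & Imaizumi (2026) | ✓ | ✗ | ✗ | ✗ | ✓ |
| Wang et al. (2026) | ✓ | see Section 5 | ✗ | ✗ | ✗ |
| This paper, ReLU | ✓ | ✓ | ✗ | ✓ | ✓ |
| This paper, smooth | ✓ | ✓ | ✓ | ✓ | ✓ |

## 2 Related Work

One line of work derives generalisation from stability (Bousquet & Elisseeff, 2002; Hardt et al., 2016). For independent data, Nguyen-Cung & Nguyen (2026) obtain the rate $\beta\log(1/\delta)+M_\ell\sqrt{\log(1/\delta)/N}$, and Dewasurendra (2026) shows that it is sharp. These results need independence and a small $\beta$. The weighted discrepancy framework for general processes is due to Kuznetsov & Mohri (2015, 2016).

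A second line uses weight norms and i.i.d. samples. The Transformer bounds of Edelman et al. (2022), Trauger & Tewari (2024) and Sakai & Imaizumi (2026) involve mixed or Schatten norms. Under operator-norm assumptions they grow polynomially with the width. For feed-forward networks, Golowich et al. (2018) give size-free bounds when the weights themselves have bounded Frobenius norm. This excludes identity, orthogonal and standard Gaussian initialisation.

The closest results measure distance from initialisation. Daniely & Granot (2019) treat deep networks with analytic activations, with bounds that depend on the dimension. Daniely & Granot (2024) obtain logarithmic width dependence for one hidden layer. Magen & Shamir (2023) obtain a size-free bound for one smooth hidden layer. To our knowledge, the size-free bound of Theorem 2 is new even for i.i.d. data.

We take from Daniely & Granot (2019) the idea of passing unbiased estimators through a network. Their estimators approximate hidden vectors directly. Ours keep each hidden vector as a parameter-dependent matrix times a data-dependent vector, and the identity (5) preserves this form through the activation.

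Several other ingredients are known:

- the Poisson product estimator (see Beskos et al., 2006);
- randomised telescoping (Rhee & Glynn, 2015; Daniely & Granot, 2024);
- PAC-Bayes bounds for martingales (Seldin et al., 2012; Haddouche & Guedj, 2023);
- the entropy of nuclear-norm balls (Hinrichs et al., 2017).

We prove the versions that we use.

## 3 Problem Setup

An example $z$ consists of a prompt of any finite length and targets $y_1,\dots,y_{N_c}$. All tokens lie in $\mathbb R^D$. We write $\mathbf P^{j}$ for the prompt followed by $y_1,\dots,y_j$.

The training examples $Z_1,\dots,Z_N$ and the test example $Z_{N+1}$ have an arbitrary joint law. Let $P_i$ be the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$.

### 3.1 Transformer Architecture

**Definition 1.** Given input tokens $h^0_1,\dots,h^0_n$, a Transformer with $L$ layers and $N_a$ heads computes

$$u^l_t=W^l_1\sum_{a=1}^{N_a}O^l_aV^l_a\sum_{s=1}^n\mathrm{softmax}_s\big((h^{l-1}_t)^\top Q^l_aK^l_ah^{l-1}_s\big)\,h^{l-1}_s,\qquad h^l_t=W^l_2\,\sigma(u^l_t).$$

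It outputs $\mathcal T_\theta=h^L_n$. The activation $\sigma$ acts coordinatewise, and $\theta$ collects all the $D\times D$ matrices.

For $\sigma=\mathrm{ReLU}$ this is the model of Wang et al., written with column vectors.

### 3.2 Training with Stochastic Gradient Descent

Fix weights $\mathbf q\in\mathbb R^N$ and put

$$f(\theta,z)=\frac1{N_c}\sum_{j=1}^{N_c}\|\mathcal T_\theta(\mathbf P^{j-1})-y_j\|^2,\qquad\hat{\mathcal L}(\theta)=\sum_{i=1}^Nq_if(\theta,Z_i).$$

From a fixed $\theta_0$, mini-batch GD performs the updates

$$\theta_k=\theta_{k-1}-\frac{\eta_k}{|B_k|}\sum_{i\in B_k}b_i\nabla f(\theta_{k-1},Z_i),\qquad k=1,\dots,Q.$$

Here $|b_i|\le1$. Plain GD has $b_i=1$, and weighted GD has $b_i=q_i/\|\mathbf q\|_\infty$. The batches may be chosen by any rule. We write $\tau=\max\{1,\sum_k\eta_k\}$.

## 4 Theoretical Analysis

### 4.1 Mini-batch GD-dependent Displacement

Let $\|\theta\|_{\rm op}$ be the largest operator norm among the matrices in $\theta$. Let $\|\theta\|_*$ be the sum of their nuclear norms, and $\|\theta\|_F^2$ the sum of their squared Frobenius norms. Fix $\kappa\ge1$ and put $\Theta=\{\theta:\|\theta\|_{\rm op}\le\kappa\}$.

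**Assumption 1 (Boundedness).** All tokens have norm at most $\kappa$, and the iterates lie in $\Theta$. The activation is $\kappa$-Lipschitz with $\sigma(0)=0$. At a kink, backpropagation may use any slope in $[-\kappa,\kappa]$.

This is the boundedness assumption of Wang et al. with one common constant.

**Assumption 2 (Smooth activation).** $\sigma\in C^5$ and $|\sigma^{(j)}|\le\kappa$ for $1\le j\le5$.

Assumption 2 is used only where stated. It takes the place of the Lipschitz gradient required by the stability estimate of Wang et al., a property that ReLU networks lack in general.

We put $M_\ell=\sup_{\theta\in\Theta,z}f(\theta,z)$. The symbol $\Gamma$ denotes $(2\kappa N_a)^{CL^3}$, where $C$ is an absolute constant that may change between occurrences.

**Proposition 1.** *Under Assumption 1, $f(\cdot,z)$ is $\Gamma$-Lipschitz on $\Theta$ with respect to $\|\cdot\|_{\rm op}$, and*

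$$\|\theta_Q-\theta_0\|_F^2\le2\kappa\|\theta_Q-\theta_0\|_*\le\Gamma\min\{\tau,D\}.$$

The Frobenius displacement thus grows like $\sqrt\tau$, although the path may have length of order $\tau$. See Appendix C for the proof.

### 4.2 Discrepancy Measure

**Definition 2.** Let $\mathcal L_i(\theta)=\int f(\theta,z)\,P_i(dz)$ and $\mathcal L=\mathcal L_{N+1}$. Set

$$\mathrm{disc}(\mathbf q)=\mathcal L(\theta_Q)-\sum_{i=1}^Nq_i\mathcal L_i(\theta_Q),\qquad\mathrm{gap}(\theta)=\sum_{i=1}^Nq_i\mathcal L_i(\theta)-\hat{\mathcal L}(\theta).$$

This is the discrepancy of Wang et al., with the trained model held fixed inside each conditional expectation, as their comparison with a supremum over models requires. By definition,

$$\mathcal L(\theta_Q)=\hat{\mathcal L}(\theta_Q)+\mathrm{disc}(\mathbf q)+\mathrm{gap}(\theta_Q).$$

If $\mathbf q$ is a probability vector, then $\mathrm{disc}(\mathbf q)\le M_\ell\,\mathrm{TV}(P_{N+1},\sum_iq_iP_i)$, and the discrepancy is zero for i.i.d. data.

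### 4.3 Generalisation Error Analysis

The following result is the core of the paper. Its proof is in Appendix D.

**Theorem 1.** *Under Assumptions 1 and 2, there are probability measures $(\pi_\theta)_{\theta\in\Theta}$ on a message space and a real function $\hat f(w,z)$, bounded in $z$ for each message $w$, such that for all $\theta\in\Theta$ and all $z$,*

$$\mathbb E_{w\sim\pi_\theta}\hat f(w,z)=f(\theta,z),\qquad\mathbb E_{w\sim\pi_\theta}\hat f(w,z)^2\le\Gamma,\qquad\mathrm{KL}(\pi_\theta\|\pi_{\theta_0})\le\Gamma\|\theta-\theta_0\|_F^2.$$

It leads to our main theorem, proved in Appendix E.

**Theorem 2.** *Let Assumption 1 hold. Put $D_\sigma=1$ if Assumption 2 holds, and $D_\sigma=D$ otherwise. For every law of the data and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal L(\theta_Q)\le\hat{\mathcal L}(\theta_Q)+\mathrm{disc}(\mathbf q)+\Gamma\|\mathbf q\|_2\sqrt{D_\sigma\min\{\tau,D\}}+M_\ell\|\mathbf q\|_2\sqrt{2\log(1/\delta)}.\tag{2}$$

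*Under Assumption 2, the same event gives, for all $\theta\in\Theta$ simultaneously,*

$$\mathrm{gap}(\theta)\le\|\mathbf q\|_2\Big(\Gamma\big(1+\|\theta-\theta_0\|_F\big)+M_\ell\sqrt{2\log(1/\delta)}\Big).\tag{3}$$

**Remark 1.** The event depends only on the data. Hence (2) holds for every realisation of the batches and every stopping rule, and (3) applies to any optimiser. With one-token prompts, (3) is a size-free bound for smooth feed-forward networks of any fixed depth, around any initialisation of bounded operator norm.

**Corollary 1.** *Under Assumptions 1 and 2, take $q_i=1/N$ and $\eta_k=k^{-\alpha}$, with $\kappa,N_a,L,\alpha,\delta$ fixed. Then $\mathcal L-\hat{\mathcal L}-\mathrm{disc}(\mathbf q)$ obeys the upper bounds in Table 2, uniformly in the batch size, prompt length and output length. Without Assumption 2, each rate is multiplied by $\sqrt D$.*

Table 2: Rates obtained by evaluating $\tau$ in (2).

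| Step sizes | Convergence rate |
|---|---|
| $\alpha>1$ | $O(N^{-1/2})$ |
| $\alpha=1$ | $O\big(\sqrt{\min\{1+\log Q,D\}/N}\big)$ |
| $0\le\alpha<1$ | $O\big(\sqrt{\min\{Q^{1-\alpha},D\}/N}\big)$ |

**Remark 2.** For a fixed architecture, including ReLU, the rate is $N^{-1/2}$ with no condition on $|B|$ or $Q$. Corollary 3 of Wang et al. needs $|B|=O(\sqrt N)$ and restricts $Q$ to a power or a logarithm of $N$. For smooth activations and $\alpha=1$, our bound vanishes at every width as long as $\log Q=o(N)$.

## 5 Worst-case Evaluation

We test the sharpness of (2) with an explicit data process, analysed in Appendix F. All matrices are trained.

**Theorem 3.** *Let $L=N_a=N_c=1$, $N\ge400$ and $q_i=1/N$. Suppose that $\sigma(0)=0$ and $\sigma(x)=x$ on $[1/8,3/8]$. Run plain GD with independent uniform batches of any fixed size, and with any step sizes $\eta_k\in(0,1]$ whose sum is at least $1$. There are an initialisation and a data process for which all tokens and iterates have norm at most $2$, and*

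$$\mathbb E\,\mathrm{gap}(\theta_Q)\ge c_0\sqrt{\min\{\tau,D,N\}/N},$$

*where $c_0>0$ is an absolute constant.*

The hypothesis on $\sigma$ allows ReLU and many smooth activations. Integrating (2) over $\delta$ and using $\mathrm{gap}\le M_\ell$ gives the reverse inequality for the smooth ones. Their worst-case expected gap is therefore of exact order $\sqrt{\min\{\tau,D,N\}/N}$, whatever the batch size.

**Remark 3.** Take ReLU, $|B|=1$, $\eta_k=k^{-1/2}$ and $Q=D=\lfloor\sqrt N\rfloor$. A replaced example is drawn with probability at most $Q/N$, so $\beta\le M_\ell Q/N=O(N^{-1/2})$. If (1) held for all $\delta$, the expected gap would be $O(N^{-1/2})$. Theorem 3 gives $\Omega(N^{-3/8})$. Thus (1), with $\beta$ the stability coefficient of the algorithm, fails for general dependent data. The example does not affect stability bounds for independent data, which can be smaller than (2) for very short training.

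## 6 Conclusion

For smooth Transformers of bounded depth, head count and norms, the worst-case generalisation gap of mini-batch GD under arbitrary dependence is governed by the sum of the step sizes. The batch size and the prompt length play no role, and the width only caps the rate. We have not optimised the dependence of $\Gamma$ on the depth, and we do not claim that the factor $\sqrt D$ for ReLU is optimal.

# Appendix

## A Notations

The letter $C$ denotes absolute constants. We put $\Lambda=2\kappa N_a$ and $R=\Lambda^{5L+1}$. Attention forms convex combinations, so

$$\|u^l_t\|\le\kappa^3N_a\max_s\|h^{l-1}_s\|,\qquad\|h^l_t\|\le\kappa^2\|u^l_t\|.$$

All hidden vectors therefore have norm at most $R$, and $M_\ell\le4R^2$.

We write $\rho=\|\theta-\theta_0\|_F$, $\mathbb E_\theta$ for expectation under $\pi_\theta$, and $\odot$ for the coordinatewise product.

## B Proof Sketch

**Step 1: Displacement.** Gradients have bounded nuclear norm. Together with the operator-norm bound, this gives $\rho^2\le\Gamma\tau$.

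**Step 2: Factorisation.** We write every hidden vector as $\mathbb E_\theta[A\phi]$. Given the message, the matrix $A$ does not depend on the data, and the vector $\phi$ does not depend on $\theta$. Inner products can then be read from a Gaussian perturbation of $A^\top A'$ at a dimension-free cost.

**Step 3: Closure.** Softmax attention and smooth activations preserve this form.

**Step 4: Generalisation.** A supermartingale and a change of measure turn the resulting estimator into a bound on the gap.

## C Displacement (Proof of Proposition 1)

Differentiate the forward pass in a direction $\dot\theta$ with $\|\dot\theta\|_{\rm op}\le1$, using the slopes chosen by backpropagation. Put $e_l=\max_t\|\dot h^l_t\|$, so that $e_0=0$.

Each score in layer $l$ has derivative at most $2\kappa R^2+2\kappa^2Re_{l-1}$ in absolute value. The softmax Jacobian has norm at most $2$ from $\ell_\infty$ to $\ell_1$, for every prompt length. The product rule gives $e_l\le\Lambda^{CL}(1+e_{l-1})$.

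It follows that $|\langle\nabla f,\dot\theta\rangle|\le4Re_L\le\Gamma$. By duality, $\|\nabla f\|_*\le\Gamma$. The same recursion for finite differences proves the Lipschitz claim.

Summing the updates gives $\|\theta_Q-\theta_0\|_*\le\Gamma\tau$. Each of the $L(4N_a+2)$ matrices $\Delta$ in $\theta_Q-\theta_0$ has operator norm at most $2\kappa$. Hence $\|\Delta\|_*\le2\kappa D$ and $\|\Delta\|_F^2\le2\kappa\|\Delta\|_*$. ∎

## D Unbiased Estimation (Proof of Theorem 1)

### D.1 Estimable fields

A *field* is a function of $(\theta,\iota)$, where the index $\iota$ specifies an example and possibly some token positions. A *channel of cost $c$* is a family $(\pi_\theta)_{\theta\in\Theta}$ with $\mathrm{KL}(\pi_\theta\|\pi_{\theta_0})\le c\rho^2$ for all $\theta$. A channel never depends on $\iota$.

We generate messages in stages. By the chain rule, the total divergence is the sum of the expected conditional divergences. A stage whose law does not depend on $\theta$ is free. A stage that reveals $x(\theta)$ plus standard Gaussian noise contributes $\frac12\mathbb E_\theta\|x(\theta)-x(\theta_0)\|^2$, where $x$ may depend on earlier stages.

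**Definition 3.** A complex scalar field $F$ lies in $\mathcal S(m,c)$ if there are a channel of cost $c$ and a function $\hat F(w,\iota)$ with

$$\mathbb E_\theta\hat F=F,\qquad\mathbb E_\theta|\hat F|^2\le m^2.$$

A $\mathbb C^D$-valued field $u$ lies in $\mathcal V(m,c)$ if there are a channel of cost $c$, vectors $\phi(w,\iota)\in\mathbb C^D$ and real $D\times D$ matrices $A(w,\theta)$ with

$$\mathbb E_\theta[A\phi]=u,\quad\mathbb E_\theta\|\phi\|^2\le m^2,\quad\|A\|_{\rm op}\le1,\quad\mathbb E_\theta\|A(w,\theta)-A(w,\theta_0)\|_F^2\le c\rho^2.$$

These conditions must hold for all $\theta$ and $\iota$. For each $w$, the functions $\hat F$ and $\phi$ must be bounded in $\iota$.

Every construction below preserves the last requirement, because a message contains finitely many stages. For real fields we take real parts, so $\hat F$ and $\phi$ may be assumed real. Multiplying a field by a constant multiplies $m$ by its modulus.

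**Lemma 1.**

(a) *A vector field of norm at most $m$ that does not depend on $\theta$ lies in $\mathcal V(m,0)$.*

(b) *If $u\in\mathcal V(m,c)$ and $W$ is a weight matrix or its transpose, then $Wu\in\mathcal V(\kappa m,2c+2)$.*

(c) *The product of a field in $\mathcal S(m,c)$ and a scalar or vector field with parameters $(m',c')$ has parameters $(mm',c+c')$.*

(d) *Take countably many fields of one type with parameters $(m_j,c_j)$, and numbers $p_j>0$ with $\sum_jp_j\le1$. Their sum has parameters $\big((\sum_jm_j^2/p_j)^{1/2},\sum_jp_jc_j\big)$, provided these are finite.*

(e) *If $u,v\in\mathcal V(m,c)$ are real, then $u^\top v\in\mathcal S(\sqrt2m^2,4c)$.*

(f) *If $F\in\mathcal S(m,c)$ takes values in $[1/2,3/2]$ and $m\ge1$, then $1/F\in\mathcal S(3,17m^2c)$.*

*Proof.* (a) Take $A=I$.

(b) Replace $A$ by $WA/\kappa$ and $\phi$ by $\kappa\phi$. The new matrix differs from its value at $\theta_0$ by at most $\rho+\|A(w,\theta)-A(w,\theta_0)\|_F$ in Frobenius norm.

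(c) Use independent messages and multiply the estimators.

(d) Draw $j$ with probability $p_j$, run the $j$th channel, and divide its $\hat F$ or $\phi$ by $p_j$. Output zero with the remaining probability.

(e) Take independent representations $(A,\phi)$ of $u$ and $(A',\phi')$ of $v$. Append $A^\top A'+G$ to the message, where $G$ is a standard Gaussian matrix. The estimator $\phi^\top(A^\top A'+G)\phi'$ is unbiased. Its second moment is at most $2\mathbb E_\theta\|\phi\|^2\|\phi'\|^2\le2m^4$. The first two stages cost $2c$ together, and the last costs at most $\frac12(2c+2c)$.

(f) Average $\lceil16m^2\rceil$ independent copies of $\hat F$. This gives $1-F\in\mathcal S(\sqrt{5/16},17m^2c)$. Apply (c) and (d) to $1/F=\sum_{j\ge0}(1-F)^j$ with $p_j=2^{-j-1}$. The second moment is at most $\sum_j2(5/8)^j<9$, and $\sum_jjp_j=1$. ∎

We also use the Poisson estimator. Let $\hat F_1,\hat F_2,\dots$ be independent copies of a real unbiased estimator of $F$, and let $J\sim\mathrm{Poisson}(\lambda)$. For $\zeta\in\mathbb C$ put $X=\prod_{j\le J}(1+\zeta\hat F_j/\lambda)$. Since $\mathbb Ex^J=e^{\lambda(x-1)}$,

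$$\mathbb EX=e^{\zeta F},\qquad\mathbb E|X|^2=\exp\big(2F\,\mathrm{Re}\,\zeta+|\zeta|^2\,\mathbb E\hat F_1^2/\lambda\big).\tag{4}$$

Its cost is $\lambda$ times the cost of one copy.

### D.2 Softmax attention

**Lemma 2.** *Let $F_s\in\mathcal S(m,c)$ be real, with $m\ge1$, and let $v_s\in\mathcal V(m',c')$. Here the position $s\le n$ is part of the index, and $n$ may vary with the example. Then*

$$\sum_s\mathrm{softmax}_s(F)\,v_s\in\mathcal V(6m',\,c'+Cm^3c).$$

*Proof.* Since $|F_s|\le m$, the normaliser $Z=n^{-1}\sum_se^{F_s}$ lies in $[e^{-m},e^m]$.

Apply (4) with $\zeta=1$ and $\lambda=200m^2$. A single message yields unbiased estimators $X_s$ of all the $e^{F_s}$, with standard deviations at most $e^{F_s}/14$. By Minkowski's inequality, $\hat Z=n^{-1}\sum_sX_s$ has standard deviation at most $Z/14$. By Chebyshev's inequality, $\Pr(|\hat Z-Z|>Z/4)\le1/8$.

Let $r$ be the least odd integer with $r\ge16m+8$. Let $\tilde Z$ be the median of $r$ independent copies of $\hat Z$, clipped to $[e^{-m},e^m]$. Hoeffding's inequality gives $\Pr(|\tilde Z-Z|>Z/4)\le e^{-r/4}$. Hence

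$$\mathbb E_\theta(1-Z/\tilde Z)^2\le\tfrac19+e^{4m-r/4}\le\tfrac14.$$

The field $Y=\mathbb E_\theta[Z/\tilde Z]$ thus takes values in $[1/2,3/2]$, and $\|Z/\tilde Z\|_{L_2}\le3/2$.

Now use independent messages for $(X_s)_s$, for $\tilde Z$, and for the representation $(A,\phi_s)$ of $v_s$. The matrix $A$ is the same for every $s$. Put

$$\phi=\frac1{n\tilde Z}\sum_sX_s\phi_s.$$

Then $\mathbb E_\theta[A\phi]=Y\sum_s\mathrm{softmax}_s(F)v_s$. Independence and Minkowski's inequality give $\|\phi\|_{L_2}\le2m'$. The cost is at most $c'+Cm^3c$.

In the same way, the estimator $\hat Z/\tilde Z$ shows that $Y\in\mathcal S(2,Cm^3c)$. Multiply by $1/Y$ using Lemma 1(f) and (c). ∎

### D.3 Smooth activations

**Lemma 3.** *Let $u\in\mathcal V(m,c)$ be real, with $m\ge1$ and $\|u\|\le R$. Then $\sigma(u)\in\mathcal V(C\kappa R^5m,\,Cm^2c)$.*

*Proof.* Put $v=u/R$. Then $\|v\|\le1$ and $v\in\mathcal V(m,c)$, with a real representation $(A,\phi)$. Define $\omega(x)=\int_0^1\sigma'(Rxs)\,ds$. Since $\sigma(0)=0$,

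$$\sigma(u)=R\,\omega(v)\odot v.$$

**Step 1: An expansion of $\omega$.** Multiply $\omega$ by a fixed smooth cutoff that equals $1$ on $[-1,1]$ and is supported in $(-\pi,\pi)$. Extend the result periodically and keep the name $\omega$. For a periodic function with Fourier coefficients $g_n$, put

$$\|g\|_{\mathcal A}=\sum_{n\in\mathbb Z}|g_n|(1+|n|)^3.$$

This norm is complete and submultiplicative. Cauchy–Schwarz and Parseval give $\|\omega\|_{\mathcal A}\le C\|\omega\|_{C^4}\le C\kappa R^4$.

For $n\in\mathbb Z$ define

$$p_n=\frac1{27(1+|n|)^2},\qquad\varphi_n(x)=1-p_n(1-\cos x),\qquad\psi_n(x)=\frac{e^{inx}}{\varphi_n(nx)}.$$

As $\|1-\cos\|_{\mathcal A}=9$, the geometric series gives $\|1/\varphi_n-1\|_{\mathcal A}\le1/2$. Since $1+|n(j+1)|\le(1+|n|)(1+|j|)$ for all integers $j$, we obtain

$$\|\psi_n-e^{in\cdot}\|_{\mathcal A}\le\tfrac12\|e^{in\cdot}\|_{\mathcal A}.$$

On this weighted $\ell_1$ space, the linear map $e^{in\cdot}\mapsto\psi_n$ is therefore within $1/2$ of the identity. Its inverse has norm at most $2$. Thus

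$$\omega=\sum_na_n\psi_n,\qquad S:=\sum_n|a_n|(1+|n|)^3\le C\kappa R^4.$$

**Step 2: The projection identity.** Fix $n$. Let $\xi\in\{-1,0,1\}^D$ have independent coordinates, with $\Pr(\xi_k=1)=\Pr(\xi_k=-1)=p_n/2$. Their characteristic function is $\varphi_n$. Let $\Pi_\xi$ be the projection onto the coordinates where $\xi_k=1$.

The function

$$Z_n:=\mathbb E_\xi e^{in\xi^\top v}=\prod_k\varphi_n(nv_k)$$

satisfies $1\ge Z_n\ge1-p_nn^2\|v\|^2/2\ge1/2$, whatever the dimension. By independence,

$$\mathbb E_\xi\big[\mathbf 1\{\xi_k=1\}e^{in\xi^\top v}\big]=\frac{p_n}2e^{inv_k}\prod_{j\ne k}\varphi_n(nv_j)=\frac{p_n}2Z_n\psi_n(v_k).$$

Consequently,

$$\psi_n(v)\odot v=\frac2{p_nZ_n}\,\mathbb E_\xi\big[e^{in\xi^\top v}\,\Pi_\xi v\big].\tag{5}$$

**Step 3: Estimating the gate.** Put $\xi$ in the message, at no cost. To estimate $\xi^\top v$, draw a fresh message for $(A,\phi)$ and append $A^\top\xi+g$, where $g$ is a standard Gaussian vector.

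Given $\xi$, the estimator $(A^\top\xi+g)^\top\phi$ is unbiased. Its second moment is at most $\xi^\top\Sigma\xi+m^2$, where $\Sigma=\mathbb E_\theta[A\phi\phi^\top A^\top]$ has trace at most $m^2$. Since $\mathbb E\xi\xi^\top=p_nI$, its cost averaged over $\xi$ is at most $c+p_nc/2\le2c$.

Keep $\xi$ fixed and apply (4) with $\zeta=in$ and $\lambda=4(1+|n|)^2m^2$. At total cost $2\lambda c$ we obtain $X$ with

$$\mathbb E_\theta[X\mid\xi]=e^{in\xi^\top v},\qquad\mathbb E_\theta\big[|X|^2\mid\xi\big]\le e^{1/4}\exp\big(\xi^\top\Sigma\xi/(4m^2)\big).$$

Let $x$ be a unit vector and $g_0\sim N(0,1)$. Hoeffding's lemma gives

$$\mathbb Ee^{(\xi^\top x)^2/4}=\mathbb Ee^{g_0\xi^\top x/\sqrt2}\le\mathbb Ee^{g_0^2/4}=\sqrt2.$$

Diagonalising $\Sigma$ and applying Jensen's inequality yields $\mathbb E_\theta|X|^2\le e^{1/4}\sqrt2<2$. Hence $Z_n\in\mathcal S(2,2\lambda c)$.

Take one more independent representation $(A',\phi')$ of $v$. The pair $(\Pi_\xi A',X\phi')$ places the expectation in (5) in $\mathcal V(2m,3\lambda c)$. Lemma 1(f) and (c) now give

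$$\psi_n(v)\odot v\in\mathcal V\big(C(1+|n|)^2m,\ C(1+|n|)^2m^2c\big).$$

**Step 4: Summation.** Apply Lemma 1(d) to the terms with $a_n\ne0$, with probabilities $|a_n|(1+|n|)/S$. The second moment is at most $CS^2m^2$, and the cost is at most $Cm^2c$. Multiplying by $R$ finishes the proof. ∎

### D.4 Induction over layers

By Lemma 1(a), $h^0\in\mathcal V(R,1)$. Suppose that $h^{l-1}\in\mathcal V(m,c)$ with $m,c\ge1$.

Parts (b) and (e) place the scores of each head in $\mathcal S(\sqrt2\kappa^2m^2,16c)$. Lemma 2 places the attention average in $\mathcal V(6m,C\kappa^6m^6c)$. Apply (b) for $V_a^l$ and $O_a^l$, then (d) with equal probabilities for the heads, then (b) for $W_1^l$. Lemma 3 and a last use of (b) give

$$h^l\in\mathcal V\big(\Lambda^{CL}m,\ (\Lambda m)^Cc\big).$$

After $L$ layers, $h^L\in\mathcal V(\Lambda^{CL^2},\Lambda^{CL^3})$.

Parts (a), (d) and (e) now give $\|\mathcal T_\theta(\mathbf P^{j-1})-y_j\|^2\in\mathcal S(\Gamma,\Gamma)$, with $j$ as part of the index. Average these estimators over $j$, using the same message. The cost is unchanged, and the bound on the second moment is preserved. ∎

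## E Generalisation Error Bound (Proof of Theorem 2)

### E.1 From estimators to the gap

**Lemma 4.** *Let $\mathcal B\subset\Theta$. Suppose that $\hat f(w,z)$ is bounded in $z$ for each $w$. Suppose also that, for a fixed probability measure $\pi$, all $\theta\in\mathcal B$ and all $z$,*

$$\mathbb E_\theta\hat f=f,\qquad\mathbb E_\theta\hat f^2\le m^2,\qquad\mathrm{KL}(\pi_\theta\|\pi)\le I.$$

*Then, with probability at least $1-\delta$, every $\theta\in\mathcal B$ satisfies*

$$\mathrm{gap}(\theta)\le\|\mathbf q\|_2\big(4m\sqrt I+M_\ell\sqrt{2\log(1/\delta)}\big).$$

*Proof.* Put $M=\min\{M_\ell,m\}$, so that $0\le f\le M$ on $\mathcal B$. Average $n=\lceil4m^2/M^2\rceil$ independent copies of $\hat f$ and subtract $M/2$. The result $g$ has mean $f-M/2$ and second moment at most $M^2/2$. We keep the names $\pi_\theta$ and $\pi$ for the product measures, whose divergence is at most $nI\le5m^2I/M^2$.

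Fix $\lambda>0$ and a message $w$. Put $Y_i=\lambda q_ig(w,Z_i)$, and let $\mathbb E_i$ integrate $Z_i$ against $P_i$. Define

$$H(w)=\sum_{i=1}^N\Big(\mathbb E_iY_i-Y_i-\tfrac12Y_i^2-\tfrac12\mathbb E_iY_i^2\Big).$$

For real $y$ we have $(1-y+y^2/2)(1+y+y^2/2)\ge1$, and so $e^{-y-y^2/2}\le1-y+y^2/2$. Therefore

$$\mathbb E_ie^{-Y_i-Y_i^2/2}\le\exp\big(-\mathbb E_iY_i+\tfrac12\mathbb E_iY_i^2\big).$$

Successive conditioning gives $\mathbb Ee^{H(w)}\le1$, for any law of the data. By Tonelli's theorem and Markov's inequality, $\int e^Hd\pi\le1/\delta$ with probability at least $1-\delta$.

On this event, apply the Donsker–Varadhan inequality $\int H\,d\pi_\theta\le\mathrm{KL}(\pi_\theta\|\pi)+\log\int e^Hd\pi$. The second-moment bound is uniform in $z$, so Fubini's theorem applies. For every $\theta\in\mathcal B$ we get

$$\lambda\,\mathrm{gap}(\theta)-\tfrac12\lambda^2M^2\|\mathbf q\|_2^2\le nI+\log(1/\delta).$$

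The best $\lambda$ is deterministic. It gives $\mathrm{gap}(\theta)\le M\|\mathbf q\|_2\sqrt{2nI+2\log(1/\delta)}$, which implies the claim. ∎

### E.2 An estimator without smoothness

For $r\ge1$ let $\mathcal B_r^*=\{\theta\in\Theta:\|\theta-\theta_0\|_*\le r\}$. We first cover this set in operator norm.

Consider one matrix $\Delta$ with $\|\Delta\|_*\le r$. Its $i$th singular value is at most $r/i$. Fix an integer $J\ge1$. For $0\le j<J$, the singular components with $2^j\le i<2^{j+1}$ sum to $r2^{-j}XY^\top$, where $X$ and $Y$ lie in the operator-norm unit ball of $\mathbb R^{D\times2^j}$. The remaining components form a matrix of norm at most $r2^{-J}$.

By the volume bound, that unit ball has a $4^{j-J}$-net of size at most $(3\cdot4^{J-j})^{D2^j}$. Rounding every $X$ and $Y$ approximates $\Delta$ within

$$r2^{-J}+\sum_{j<J}2r2^{-j}4^{j-J}\le3r2^{-J}.$$

The logarithm of the number of outcomes is at most $\sum_{j<J}2D2^j\log(3\cdot4^{J-j})\le CD2^J$.

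Take products over the matrices and move the centres into $\mathcal B_r^*$, which at most doubles the radius. For each $j\ge1$ we obtain a $2^{-j}$-net $\mathcal N_j\subset\mathcal B_r^*$ with $\log|\mathcal N_j|\le\Gamma Dr2^j$. Put $\mathcal N_0=\{\theta_0\}$, and let $\theta^{(j)}$ be a point of $\mathcal N_j$ nearest to $\theta$.

Draw $j\ge1$ with probability $p_j\propto2^{-3j/2}$ and send $(j,\theta^{(j)},\theta^{(j-1)})$. Use the estimator

$$\hat f=f(\theta_0,z)+\frac{f(\theta^{(j)},z)-f(\theta^{(j-1)},z)}{p_j}.$$

By Proposition 1 the numerator is at most $\Gamma2^{-j}$ in absolute value. The estimator is unbiased by telescoping, and its second moment is at most $\Gamma(1+\sum_j4^{-j}/p_j)\le\Gamma$.

Let $\pi$ draw $j$ in the same way and the two net points uniformly. Then

$$\mathrm{KL}(\pi_\theta\|\pi)\le\Gamma Dr\sum_jp_j2^j\le\Gamma Dr.$$

### E.3 Combining the bounds

For each integer $r\ge1$, let $\mathcal B_r=\{\theta\in\Theta:\rho^2\le r\}$ under Assumption 2, and let $\mathcal B_r=\mathcal B_r^*$ otherwise. By Theorem 1 or Section E.2, Lemma 4 applies to $\mathcal B_r$ with $m\le\Gamma$ and $I\le\Gamma D_\sigma r$.

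Use failure probability $2^{-r}\delta$ for $\mathcal B_r$. This adds at most $M_\ell\|\mathbf q\|_2\sqrt{2r}$, which is absorbed in $\Gamma$. With probability at least $1-\delta$, for all $r$ and all $\theta\in\mathcal B_r$,

$$\mathrm{gap}(\theta)\le\|\mathbf q\|_2\big(\Gamma\sqrt{D_\sigma r}+M_\ell\sqrt{2\log(1/\delta)}\big).$$

Choosing the least admissible $r$ proves (3). By Proposition 1, $\theta_Q\in\mathcal B_r$ for some $r\le\Gamma\min\{\tau,D\}$. This proves (2). ∎

## F Lower Bound (Proof of Theorem 3)

### F.1 The data

Put $d=\lfloor\min\{\tau,D,N/400\}\rfloor$ and $n=\lfloor N/(400d)\rfloor$. For $j\le d$ and $y\in\{1/2,3/2\}$, the example $(j,y)$ has all prompt tokens equal to $e_j/4$ and target $ye_j/4$. Here $e_j$ is the $j$th basis vector.

The sample has three parts, in this order:

1. For each $j$, there are $n$ *random* examples $(j,1+\varepsilon/2)$, with independent uniform signs $\varepsilon$. Let $S_j$ be the sum of these signs, and let $s_j\in\{\pm1\}$ be its sign, with $s_j=1$ at a tie.
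2. For each $j$, there are $399n$ copies of $(j,y_j^*)$, where $y_j^*=1+s_j/2$.
3. Any remaining examples have zero tokens and zero target.

The last two parts are determined by the first, so they contribute nothing to the gap.

### F.2 The dynamics

Initialise the query and key matrices at zero and the other four matrices at $I$. The scores are bilinear in the query and key matrices, so these stay zero.

Suppose that the other four all equal $\mathrm{diag}(a_1,\dots,a_D)$, with $a_j>0$ and $a_j^4\in[1/2,3/2]$. On the example $(j,y)$, the only nonzero pre-activation is $a_j^3/4\in(1/8,3/8)$. The loss is $(a_j^4-y)^2/16$. Each of the four gradients equals

$$\tfrac18a_j^3(a_j^4-y)\,e_je_j^\top.$$

Fix $j$ and write $a=a_j$. Let $\nu$ be the fraction of the current batch with index $j$. If $\nu=0$, then $a$ does not move. Otherwise let $\bar y$ be the mean label of these examples. The update is

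$$a^+=a-\tfrac18\eta\nu a^3(a^4-\bar y).$$

By the mean value theorem, $a$ moves towards $\bar y^{1/4}$ by a fraction at most $\frac12(3/2)^{3/2}<1$ of the distance. The supposed form is therefore preserved, for any sample made of such examples. This proves the norm bound.

A second use of the mean value theorem gives

$$(a^+)^4-a^4=\chi\eta\nu(\bar y-a^4),\qquad\chi\in\big[\tfrac12(1/2)^{3/2},\tfrac12(3/2)^{3/2}\big]\subset[1/6,1].$$

Put $\Delta_j=2|a_j^4-y_j^*|=1-2s_j(a_j^4-1)$, which starts at $1$. Let $\nu'$ be the fraction of the batch made of random examples with index $j$. Then $\nu|\bar y-y_j^*|\le\nu'$, so

$$\Delta_j^+\le(1-\eta\nu/6)\Delta_j+2\eta\nu'.$$

Condition on the sample and put $p=400n/N\ge1/(2d)$. Each fresh batch has $\mathbb E\nu=p$ and $\mathbb E\nu'=p/400$. Hence

$$\mathbb E\Delta_j^+-0.03\le(1-\eta p/6)(\mathbb E\Delta_j-0.03).$$

Since $p\tau\ge1/2$, the final value satisfies

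$$\mathbb E[\Delta_j\mid Z_1,\dots,Z_N]\le0.03+0.97e^{-1/12}<0.95.$$

### F.3 The gap

A random example with index $j$ and sign $\varepsilon$ contributes

$$\frac1{16N}\Big[(a_j^4-1)^2+\tfrac14-\big(a_j^4-1-\tfrac\varepsilon2\big)^2\Big]=\frac{\varepsilon(a_j^4-1)}{16N}.$$

Summing over these examples,

$$\mathrm{gap}(\theta_Q)=\frac1{32N}\sum_{j\le d}|S_j|(1-\Delta_j).$$

From $\mathbb ES_j^2=n$ and $\mathbb ES_j^4\le3n^2$, Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{n/3}$. Finally, $n\ge N/(800d)$ and $d\ge\min\{\tau,D,N\}/800$. Therefore

$$\mathbb E\,\mathrm{gap}(\theta_Q)\ge\frac{d\sqrt{n/3}}{640N}\ge c_0\sqrt{\frac{\min\{\tau,D,N\}}N}.\qquad∎$$
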